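\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\boldsymbol{1}}
\begin{document}

\title{Design effects that determine the Rao--Scott correction in clustered
goodness-of-fit of hierarchical log-linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For clustered contingency tables, the first-order Rao--Scott correction of the
chi-square test is known to be computable from cell and marginal design effects
when the log-linear model is decomposable. This paper proves the converse for
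hierarchical models in tables of any size: for every other model, at almost every
parameter value, these design effects do not determine the correction. If any
quadratic test-statistic sensitive to all local departures is allowed, its null
mean can be recovered at all parameter values exactly for the graphical models. We
also identify covariances that any fixed list of second moments must determine in
order to give the correction. For the model of no highest-order interaction, and
for two further classes of prime models, the whole covariance matrix of the
sufficient statistics is required. Finally, with many binary variables and large
clusters, the usual overdispersed tests can have asymptotic size arbitrarily close
to one although all cells and margins share one intracluster correlation.
\end{abstract}

\noindent\textbf{Keywords}: Clustered Multinomial Data; Decomposable Model; Design
Effect; Graphical Model; Intracluster Correlation; Rao--Scott Correction.

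\section{Introduction}\label{sec1}

When individuals are sampled in clusters, such as households or schools, the
classical tests for contingency tables lose their nominal level. The analyst seldom
knows the joint distribution within a cluster. What is usually available, from a
survey report or from an overdispersion model, is one variance inflation factor for
each estimated proportion. The question studied here is when these factors are
enough to correct the tests.

Let $X_k$, $k\in\cK=\{1,\dots,K\}$, be variables with categories $0,\dots,I_k-1$,
where $I_k\geq2$. Their table has $M=\prod_kI_k$ cells $x=(x_1,\dots,x_K)$, and
functions on the cells are identified with $M$-dimensional vectors. We observe $N$
independent clusters with frequency tables $Y^{(\ell)}$ and sizes $n_\ell$. The sizes
take finitely many values, each with a positive limiting frequency, and
$n^*=\lim\sum n_\ell^2/\sum n_\ell>1$. Every individual has the same positive vector
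$p$ of cell probabilities. The cell indicators of two different members of a cluster
have a symmetric cross-covariance matrix $\Omega$. Thus
\[
\mathrm{E}[Y^{(\ell)}]=n_\ell p,\qquad
\mathrm{Var}[Y^{(\ell)}]=n_\ell\{\Sigma_p+(n_\ell-1)\Omega\},\qquad
\Sigma_p=D_p-pp^T,
\]
where $D_p$ is the diagonal matrix of $p$. With $n_+=\sum n_\ell$, the pooled
proportions $\widehat p$ satisfy, in distribution as $N\to\infty$,
\begin{equation}
\sqrt{n_+}(\widehat p-p)\longrightarrow Z\sim\mathcal N(0,V),\qquad
V=\Sigma_p+(n^*-1)\Omega. \label{clt}
\end{equation}
For $A\subseteq\cK$, let $e_{A,i}$ be the indicator of the marginal cell
$\{x_A=i\}$, and let $p_A(i)$ be its probability. For $A\neq\emptyset$, its
\emph{design effect} and \emph{intracluster correlation} are given by
\[
\vartheta_A(i)=\frac{e_{A,i}^TVe_{A,i}}{p_A(i)\{1-p_A(i)\}}
=1+(n^*-1)\rho_A^2(i).
\]
The cells of the table correspond to $A=\cK$.

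A hierarchical model is specified by a family $\Gamma$ of subsets of $\cK$ that is
closed under taking subsets. Its maximal members are the \emph{generators}. Throughout,
$\Gamma$ contains all singletons and $\cK\notin\Gamma$. Let $\cL$ be the span of the
$e_{A,i}$ with $A\in\Gamma$, and let the $M_0+1$ columns of $(\one,W)$ be a basis of
$\cL$. The hypotheses are
\begin{equation}
H_0:\ p=\frac{\exp\{W\theta\}}{\one^T\exp\{W\theta\}}\ \text{ for some }
\theta\in\mathbb R^{M_0}\qquad\text{vs.}\qquad H_1:\ \log p\notin\cL. \label{hyp}
\end{equation}
Two variables are \emph{adjacent} if they form a member of $\Gamma$. The model is
\emph{graphical} if every set of pairwise adjacent variables belongs to $\Gamma$. It is
\emph{decomposable} if, in addition, its graph is chordal (Lauritzen, 1996).

Problem (\ref{hyp}) has been approached from two sides. In the model-based work of
Altham (1976), Cohen (1976) and Brier (1980) one has $\Omega=\rho^2\Sigma_p$, and it
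suffices to divide the test-statistic by a single design effect. Alonso-Revenga,
Mart\'in and Pardo (2016) retain only this covariance structure and treat all
$\phi$-divergence test-statistics. They motivate the structure by homogeneity of the
intracluster correlation over the cells. Their tests are valid when
$\Omega=\rho^2\Sigma_p$, but homogeneity over the cells fixes only the diagonal of
$\Omega$.

In the design-based work of Holt et al.\ (1980) and Rao and Scott (1981, 1984), $V$
is unrestricted and the statistic is rescaled to have the right asymptotic mean.
Bedrick (1983), Gross (1984) and Rao and Scott (1984) showed that this correction
needs only cell and marginal design effects when the model has direct estimates, as
decomposable models do. For other models Rao and Scott (1987) obtained upper bounds.
To our knowledge, it has not been established for which of these other models an exact
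formula exists, nor what further information it would need. Related results on zeros
in inverse covariance matrices of discrete graphical models are due to Loh and
Wainwright (2013).

After the preliminaries of Section \ref{sec2}, Section \ref{sec3} identifies
covariances that are indispensable for the correction. Section \ref{sec4} deduces that
cell and marginal design effects suffice if and only if the model is decomposable. It
also shows that changing the test-statistic enlarges this class exactly to the
graphical models, and that homogeneous correlations alone give no general bound below
one on the size. Section \ref{sec5} contains a numerical example.

\section{First-order correction of the Goodness-Of-Fit (GOF)
test-statistics}\label{sec2}

For a positive vector $m$, put
\[
H_m=(\one,W)\{(\one,W)^TD_m(\one,W)\}^{-1}(\one,W)^T.
\]
Equivalently, $H_m=\sum_jh_jh_j^T$ for any basis of $\cL$ that is orthonormal in
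$L^2(m)$.

Let $T$ be Pearson's statistic, the likelihood-ratio statistic, or any of the
$\phi$-divergence statistics of Alonso-Revenga et al.\ (2016). The usual Taylor
expansion of $T$ does not involve the form of $V$. Under $H_0$, (\ref{clt}) therefore
gives $T\to Z^T(D_p^{-1}-H_p)Z$ in distribution (Rao and Scott, 1984). This limit has
mean
\begin{equation}
\tau=\tr\{(D_p^{-1}-H_p)V\}. \label{tau}
\end{equation}
The \emph{first-order correction} divides $T$ by $\tau/d$, where $d=M-M_0-1$.
Alonso-Revenga et al.\ (2016) divide instead by an estimator $\widetilde\vartheta$
that converges in probability to $\tr(D_p^{-1}V)/(M-1)$. This limit is
$1+(n^*-1)\rho^2$ when all cells have correlation $\rho^2$.

A \emph{report} is a finite list of numbers $\tr(B_jV)$ that includes all the variances
$e_{A,i}^TVe_{A,i}$. The $B_j$ are symmetric matrices not depending on $p$. The
\emph{standard report} contains only these variances. A report \emph{determines} a
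quantity at $p$ if that quantity is the same for all cluster distributions with the
given sizes, cell probabilities $p$ and equal reported values. No particular form of
dependence is assumed. A symmetric matrix $\Delta$ is \emph{hidden} if $\Delta\one=0$
and $\tr(B_j\Delta)=0$ for all $j$.

\begin{lemma}\label{real}
Let $0<\rho^2<1$ and let $\Delta$ be hidden. For all sufficiently small $|c|$ there
is a mixture of multinomial distributions with cell probabilities $p$ and
$\Omega=\rho^2\Sigma_p+c\Delta$. Consequently, a report determines $\tr(BV)$ at $p$
if and only if $\tr(B\Delta)=0$ for every hidden $\Delta$.
\end{lemma}

\begin{proof}
Let $\pi$ be Dirichlet with mean $p$ and covariance matrix $\rho^2\Sigma_p$. The
monomials of degree at most two in $M-1$ of its coordinates are linearly independent
in $L^2$. Hence there is a polynomial $h$ with $\mathrm E[h]=0$, $\mathrm E[h\pi]=0$
and $\mathrm E[h\pi\pi^T]=\Delta$; the last row and column follow from $\Delta\one=0$.
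Multiply the density of $\pi$ by $1+ch$, and draw the members of a cluster
independently from $\pi$. This proves the first claim and the necessity in the second.
For sufficiency, two matrices $V$ with equal reports differ by a hidden matrix.
\end{proof}

Hidden matrices have zero diagonal, so a report determines $\tau$ at $p$ if and only
if $\tr(H_p\Delta)=0$ for all of them. This expression is analytic in $\theta$. Thus
either $\tau$ is determined for every $\theta$, or it is determined only on a set of
Lebesgue measure zero. In the first case the report is called \emph{adequate}. Since
$H_{cm}=H_m/c$, adequacy means that
\begin{equation}
\tr(H_m\Delta)=0\quad\text{whenever $\log m\in\cL$ and $\Delta$ is hidden.}
\label{adeq}
\end{equation}

We next recall the known reduction of $H_p$. For $U\subseteq\cK$ let
$\Gamma_U=\{A\in\Gamma:A\subseteq U\}$. Let $\cL_U\subseteq\cL$ be the corresponding
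space, and define $H_p^U$ from $\cL_U$ as $H_p$ is defined from $\cL$. A \emph{split}
writes $\cK=U_1\cup U_2$ with both sets proper, $S=U_1\cap U_2\in\Gamma$ and
$\Gamma=\Gamma_{U_1}\cup\Gamma_{U_2}$. A model with no split is \emph{prime}.

Given a split, under $H_0$ the vectors $X_{U_1}$ and $X_{U_2}$ are conditionally
independent given $X_S$, and $p_{U_j}$ belongs to the model $\Gamma_{U_j}$. A function
in $\cL_{U_1}$ orthogonal to $\cL_S$ is then orthogonal to $\cL_{U_2}$, so
$H_p=H_p^{U_1}+H_p^{U_2}-H_p^S$. Splitting as long as possible gives
\begin{equation}
H_p=\sum_UH_p^U-\sum_SH_p^S, \label{split}
\end{equation}
where $U$ runs over the \emph{prime components} and $S$ over the separators, with
multiplicity (cf.\ Leimer, 1993). Two different components intersect in a member of
$\Gamma$. A component is \emph{complete} if it belongs to $\Gamma$, and the model is
decomposable exactly when all components are complete. Put
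\[
t_A=\sum_i\frac{e_{A,i}^TVe_{A,i}}{p_A(i)}=\sum_i\{1-p_A(i)\}\vartheta_A(i),
\qquad t_\emptyset=0.
\]
For $A\in\Gamma$ we have $\tr(H_p^AV)=t_A$. For decomposable models, (\ref{split})
thus gives the formula of Bedrick (1983) and Rao and Scott (1984),
\begin{equation}
\tau=t_{\cK}-\sum_Ut_U+\sum_St_S. \label{RS}
\end{equation}

An incomplete prime component $U$ has the following property.
\begin{itemize}
\item[(P)] For every $F\in\Gamma_U$, the set $U\setminus F$ is nonempty and connected,
and each variable of $F$ has a neighbour in it.
\end{itemize}
Indeed, a disconnection of $U\setminus F$ would give a split. The last assertion
follows by applying connectedness to $F\setminus\{k\}$ for $k\in F$.

\section{Covariances required by the first-order correction}\label{sec3}

To use (\ref{adeq}) without a closed form for $H_m$, we expand $H_m$ near a vertex of
the simplex. The expansion is in the spirit of low-activity expansions in statistical
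mechanics and of the walk-sums of Malioutov et al.\ (2006). Its terms cancel heavily,
and the task is to find terms that cannot cancel.

Identify a cell $x$ with the set of its \emph{labels} $(k,x_k)$ with $x_k\neq0$. Every
subset of a cell is then a cell. Two labels are adjacent if their variables are. A cell
is \emph{basic} if the variables of its labels form a member of $\Gamma$, and
\emph{maximal} if they form a generator. The functions $e_a(x)=\mathrm I(a\subseteq x)$,
with $a$ basic, are a basis of $\cL$. So are
\[
g_b=\sum_{a\supseteq b,\ a\text{ basic}}(-1)^{|a|-|b|}e_a,\qquad b\text{ basic}.
\]
On basic cells $g_b$ is the indicator of $b$. Moreover, $g_b(x)=0$ unless
$b\subseteq x$, and $g_b=e_b$ when $b$ is maximal.

A \emph{chain} is a sequence $(b_0,x_1,b_1,\dots,x_r,b_r)$, $r\geq0$, in which the
\emph{links} $b_j$ are basic cells, the \emph{bags} $x_j$ are non-basic cells, and
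$b_{j-1}\cup b_j\subseteq x_j$. Its \emph{ends} are $b_0$ and $b_r$. For $\varepsilon>0$ and
positive parameters $z_a$ indexed by the basic cells, let
\[
m(x)=\varepsilon^{|x|}\prod_{a\subseteq x}z_a,
\]
so that $\log m\in\cL$. The Gram matrix of the $g_b$ in $L^2(m)$ has entries
\[
m(b)\,\mathrm I(b=b')+\sum_{x\text{ non-basic}}m(x)g_b(x)g_{b'}(x).
\]
After division by $\{m(b)m(b')\}^{1/2}$, the sum is $O(\varepsilon)$. For small
$\varepsilon$ the Neumann series of the inverse converges absolutely, and
\begin{equation}
H_m=\sum_{\text{chains}}(-1)^r\,\frac{m(x_1)\cdots m(x_r)}{m(b_0)\cdots m(b_r)}
\Big\{\prod_{j=1}^rg_{b_{j-1}}(x_j)g_{b_j}(x_j)\Big\}\,g_{b_0}g_{b_r}^T.
\label{series}
\end{equation}
The fraction is a Laurent monomial in $\varepsilon$ and the $z_a$, of degree at least
$r-K$ in $\varepsilon$. Each power of $\varepsilon$ thus comes from finitely many
chains. It follows that the matrix coefficient $C$ of any monomial lies in every linear
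space that contains all the $H_m$. In particular, (\ref{adeq}) implies $\tr(C\Delta)=0$.

A \emph{run} of a nonempty basic cell $a$ is a maximal stretch of consecutive terms of
the chain that contain $a$. It is \emph{inner} if it contains neither end. A run begins
and finishes with bags, except where it reaches an end. This gives the following rule
for the exponent of $z_a$, which we call the exponent of $a$.
\begin{itemize}
\item[(R)] The exponent of $a$ is $-1$ if all terms contain $a$. Otherwise it is the
number of inner runs of $a$.
\end{itemize}
In particular, a label of exponent zero that occurs in the chain belongs to an end.

\begin{lemma}\label{bag}
Suppose that the model is prime and that the cell $y$ has $K$ labels. In a given chain,
choose one run for each label of $y$, and suppose that the runs chosen for adjacent
labels always meet. Then some bag equals $y$ and lies in all the chosen runs.
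\end{lemma}

\begin{proof}
If the runs have no common term, two of them are disjoint, and some link lies strictly
between these two. The variables whose chosen runs contain that link form a set
$F\in\Gamma$. The other runs lie to its left or to its right. Both cases occur, and no
left variable is adjacent to a right one. This contradicts (P). A common term contains
$y$, so it equals $y$, and it is not basic.
\end{proof}

\begin{theorem}\label{Th1}
Consider any hierarchical model and any report.
\begin{enumerate}
\item[(i)] The report is adequate if it determines $h^TVh'$ for all $h,h'\in\cL_U$ and
all incomplete prime components $U$.
\item[(ii)] Let $U$ be a prime component, let $F\neq G$ be generators of $\Gamma_U$, and
let $x$ be a cell. Every adequate report determines $e_{F,x_F}^TVe_{G,x_G}$, the
asymptotic covariance of $\widehat p_F(x_F)$ and $\widehat p_G(x_G)$.
\end{enumerate}
\end{theorem}

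\begin{proof}
Part (i) follows from (\ref{split}). For (ii), rename the categories so that
$x=(1,\dots,1)$. Let $y$, $b$ and $b'$ be the sets of labels of $x$ on $U$, $F$ and $G$.
Let $C$ be the coefficient of $m(y)/\{m(b)m(b')\}$ in (\ref{series}). By Lemma
\ref{real} it suffices to prove that
\begin{equation}
C=-(e_be_{b'}^T+e_{b'}e_b^T). \label{coef}
\end{equation}
In a chain with this monomial, the exponent of $a$ is
$\mathrm I(a\subseteq y)-\mathrm I(a\subseteq b)-\mathrm I(a\subseteq b')$.

\emph{The ends cover $b\cup b'$.} By (R), the labels of $b\cap b'$ lie in every term. A
label $u\in b\setminus b'$ has exponent zero. By (P) it has a neighbour
$v\in y\setminus b$. The pair $\{u,v\}$ has exponent one, so $u$ occurs and hence
belongs to an end. The same holds for $b'\setminus b$.

\emph{Reduction to $U$.} By the previous step, $C$ involves only basis matrices
$e_ae_{a'}^T$ with $a\cup a'\supseteq b\cup b'$. By (\ref{split}), it involves only those
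for which $a$ and $a'$ lie on a common component. Since $F\cup G\notin\Gamma$, this
component is $U$. Hence $C\in\cL_U\otimes\cL_U$, and it is enough to evaluate $C$ at
pairs of cells with no label outside $U$. There only chains with both ends on $U$
contribute. By (R) these have no label outside $U$ at all, so they are the chains of
$\Gamma_U$, with the same weights. We may therefore assume that $U=\cK$. Then $b$ and
$b'$ are maximal.

\emph{The ends are $b$ and $b'$.} Suppose that $b_r\notin\{b,b'\}$. By maximality there
are $u\in b\setminus b_r$ and $v\in b'\setminus b_r$. Neither lies in $b\cap b'$. Each
therefore has exponent zero and a single run, which starts at $b_0$. So
$\{u,v\}\subseteq b_0$ is basic and has no inner run. But this pair lies in $y$ and in
neither $b$ nor $b'$, so its exponent is one, a contradiction. Thus $b_r\in\{b,b'\}$,
and likewise $b_0\in\{b,b'\}$. The first step now gives $\{b_0,b_r\}=\{b,b'\}$.

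\emph{There is one bag.} By (R), each label of $y$ has exactly one run and no other
label occurs. Each adjacent pair in $y$ occurs, because it lies in an end or has
exponent one. By Lemma \ref{bag}, some bag is $y$. All links to its left contain $b_0$,
and so equal $b_0$. A further bag to its left would contain a label of $y\setminus b_0$,
which would have two runs. The right side is treated in the same way. The only chains
are thus $(b,y,b')$ and $(b',y,b)$, which proves (\ref{coef}).
\end{proof}

Part (ii) concerns marginal cells that intersect. For the following prime models all
the other covariances are required too, so that condition (i) is also necessary.

\begin{theorem}\label{Th2}
Suppose that the model is prime and that one of the following holds:
\begin{enumerate}
\item[(a)] it is the model of no $K$-factor interaction, $K\geq3$, in a table of any size;
\item[(b)] all variables are binary and all generators have two elements;
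\item[(c)] some $q$ distinct generators have empty intersection, and $I_k\geq4q+2$ for
all $k$.
\end{enumerate}
Then a report is adequate if and only if it determines the whole matrix $W^TVW$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem \ref{Th1}(i) and $V\one=0$. For necessity, let $\Delta$
be hidden for an adequate report, and write $\Delta(h,h')=h^T\Delta h'$. We show that
this form vanishes on $\cL$.

\smallskip\noindent\emph{Case (a).} Let $F=\cK\setminus\{K\}$, and write $e_j=e_{F,j}$
for the cells $j$ of this margin. Let $\cL'$ be the span of the functions of proper
subsets of $F$. For arbitrary positive weights $w$ on the margin, let $H'_w$ be the
analogue of $H_m$ for $\cL'$. Take $\eta\in\cL'$ and put
\[
\pi_j=\frac{e^{\eta_j}}{1+e^{\eta_j}},\qquad m(j,0)=\frac{w_j}{\pi_j},\qquad
m(j,s)=\frac{w_j}{(I_K-1)(1-\pi_j)}\quad(s\neq0).
\]
Then $\log m\in\cL$. Let $\zeta=\mathrm I(x_K\neq0)$. In $L^2(m)$, the space $\cL$ is the
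orthogonal sum of $\cL_F$, of $(\zeta-\pi)\cL'$, and of the tensor product of $\cL'$ with
the contrasts among the nonzero categories of $X_K$. Since $\Delta(e_j,e_j)=0$,
(\ref{adeq}) becomes
\[
\sum_{i,j}H'_w(i,j)\,\Delta\big((\zeta-\pi_i)e_i,(\zeta-\pi_j)e_j\big)
+\tr\{(H'_{w(1+e^\eta)}\otimes J)\Delta\}=0,
\]
where $J$ is a constant matrix. This identity extends meromorphically to complex $\eta$.

Fix $i$ and a complex affine hyperplane on which $e^{\eta_i}=-1$. As $\cL'$ contains all
additive functions, the evaluations at any three distinct cells are linearly
independent. So on this hyperplane the $\pi_j$, $j\neq i$, are generically finite and
have distinct polar hypersurfaces. The trace term is regular at a generic point for
generic $w$, because no nonzero element of $\cL'$ is supported on one cell. The
coefficient of $\pi_i^2$ is zero, and the residue at the pole of $\pi_i$ gives
\[
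\Delta\big(e_i,\zeta H'_w(i,\cdot)\big)=\sum_{j\neq i}\pi_jH'_w(i,j)\Delta(e_i,e_j).
\]
Comparing poles on the hyperplane, every summand and the left side vanish identically
in $w$.

At $w=\one$, the matrix $H'_w$ is the identity minus the Kronecker product of the
centring matrices of the variables in $F$. None of its entries is zero, so
$\Delta(e_i,e_j)=0$. Differentiate the left side at $w=\one$, using
\[
\partial H'_w(i,\cdot)/\partial w_j=-H'_w(i,j)H'_w(j,\cdot).
\]
The rows of $H'_w$ span $\cL'$, so $\Delta(e_i,\zeta h)=0$ for all $h\in\cL'$. Any
category of $X_K$ can be named $0$, and hence $\Delta(e_i,\cdot)$ vanishes on $\cL$. This
applies to every cell of every generator, and their indicators span $\cL$.

\smallskip\noindent\emph{Case (b).} For $K=3$ this is case (a), so let $K\geq4$. Take
$A,B\in\Gamma$ and put $R=A\cap B$. By (P), the complement of $B\setminus A$ is
connected, and it has at least two variables. Thus there is a generator $F\supseteq A$
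with $F\cap B=R$. In the same way there is a generator $G\supseteq B$ with $F\cap G=R$.

Let $\chi_A(x)=\prod_{k\in A}(-1)^{x_k}$. Theorem \ref{Th1}(ii), or the reported
variances if $F=G$, gives $\Delta(e_{R,i}\chi_A,e_{R,i}\chi_B)=0$ for every $i$.
Summation over $i$ yields
\[
\sum_{S\subseteq R}\Delta(\chi_{A\setminus S},\chi_{B\setminus S})=0.
\]
Induction on $|A\cap B|$ gives $\Delta(\chi_A,\chi_B)=0$, and the $\chi_A$ span $\cL$.

\smallskip\noindent\emph{Case (c).} Suppose that $\Delta$ does not vanish on $\cL$.
Regard the marginal cells of generators as sets of pairs (variable, category), with
category $0$ allowed. Choose two of them, $b$ on $F$ and $b'$ on $G$, such that $\Delta$
is nonzero on their indicators and $|b\cup b'|$ is as large as possible. Then $b\neq b'$,
because variances are reported. Rename the categories so that neither uses $0$.

\emph{A reference chain.} Form a sequence $S_1,\dots,S_{4q}$ from four orderings of the
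$q$ given generators, with $S_1\neq F$ and $S_{4q}\neq G$. For each variable $k$, cut
$\{0,\dots,4q\}$ between $t-1$ and $t$ whenever $k\notin S_t$. This produces at most $4q+1$
\emph{blocks}, and $0,q,2q,3q,4q$ lie in different blocks. Assign nonzero categories to the
blocks as follows. The first block receives the category of $k$ in $b$ if $k\in F$. The
last receives the category of $k$ in $b'$ if $k\in G$. All categories are different,
except that these two prescribed ones may coincide.

Let $y_t$ be the cell formed by the categories of the blocks containing $t$. Let $s_t$ be
its restriction to $S_t$, which is also the restriction of $y_{t-1}$. Consider the monomial
of the chain
\[
(b,y_0,s_1,y_1,\dots,s_{4q},y_{4q},b').
\]
The labels of $b\cup b'$ and the unused labels have exponent zero. The remaining labels,
called \emph{ordinary}, have exponent one. An adjacent pair in some $y_t$ has positive
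exponent if one of its labels is ordinary. Now take any chain with this monomial and with
$\Delta(g_{b_0},g_{b_r})\neq0$.

\emph{Its ends.} By (P), each label of $b$ has an ordinary neighbour in $y_0$, and each
label of $b'$ has one in $y_{4q}$. So these labels occur, and
$b\cup b'\subseteq b_0\cup b_r$. Every $g_a$ is a combination of indicators of marginal
cells of generators that contain $a$. The choice of $b$ and $b'$ therefore forces
$b_0\cup b_r=b\cup b'$. By (R), ordinary labels have exactly one run and unused labels do
not occur. All labels of $y_{2q}$ are ordinary, so $y_{2q}$ is a bag by Lemma \ref{bag}.

The labels of $E=(y_0\cup\dots\cup y_q)\setminus b$ are ordinary and do not belong to
$y_{2q}$. Each $y_t\setminus b$ is connected by (P). For $1\leq t\leq q$, the sets
$y_{t-1}\setminus b$ and $y_t\setminus b$ share $s_t\setminus b$. This is nonempty, since
$s_t$ is maximal and $S_1\neq F$ implies $b\not\subseteq y_t$. Hence all runs of labels of
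$E$ lie on one side of the bag $y_{2q}$. Reversing the chain if necessary, let it be the
left side.

Each label of $b$ occurs together with a label of $E$, has no inner run, and is absent
from $y_{2q}$. It therefore lies in $b_0$, and so $b_0=b$. The same argument applies to
$E'=(y_{3q}\cup\dots\cup y_{4q})\setminus b'$. As $b'\neq b$, it shows that $E'$ lies on
the right and that $b_r=b'$.

\emph{Its bags.} Runs of labels now correspond one-to-one to blocks. For labels of $b$
the initial run corresponds to the first block, and for labels of $b'$ the final run
corresponds to the last. Fix $t$ and choose the runs of the blocks containing $t$. We check
that the chosen runs of two adjacent labels of $y_t$ meet. If both labels are ordinary,
their pair has positive exponent. If neither is, the runs share an end. If one label
comes from a first block and lies in $b$, and the other is ordinary, then the latter is
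in $E$. The pair thus occurs to the left of $y_{2q}$, inside the chosen runs. The case of
$b'$ is symmetric. By Lemma \ref{bag}, each $y_t$ is a bag lying in the runs of its blocks.
In particular, every run of a label contains one of these $4q+1$ distinct bags.

Let $y_{-1}$ and $y_{4q+1}$ stand for the two ends, and put $s_0=b$ and $s_{4q+1}=b'$. Every
term lies between $y_{t-1}$ and $y_t$ for some $t$. The links in that stretch contain the
maximal cell $s_t$, and so equal it. An additional bag in the stretch would have a label
outside $s_t$, whose run would consist of that bag alone. This is impossible. So the chain
has exactly $4q+1$ bags, and all its links are maximal.

By (\ref{series}), every such chain contributes $-\Delta(e_b,e_{b'})$ to $\tr(C\Delta)$,
where $C$ is the coefficient of our monomial. There is at least one such chain, which
contradicts (\ref{adeq}).
\end{proof}

\begin{remark}\rm
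Under Theorem \ref{Th2}, an adequate report has at least $M_0(M_0+1)/2$ entries. For no
three-factor interaction in a $4\times4\times4$ table this is $666$, whereas there are
$124$ cell and marginal design effects. The intersection condition in (c) excludes
variables common to all generators, over whose categories $H_p$ is block diagonal. We do
not know whether the bound on $I_k$ in (c) can be removed. Theorem \ref{Th1} and the next
section do not use it.
\end{remark}

\section{GOF test-statistics corrected by cell and marginal design
effects}\label{sec4}

In this section the report is the standard one. Let $\delta_0,\delta_1$ be the indicators
of the categories $0$ and $1$ of a variable, and put
\[
\omega=\delta_0\delta_1^T-\delta_1\delta_0^T,\qquad
\sigma=(\delta_0-\delta_1)(\delta_0-\delta_1)^T.
\]
Consider a Kronecker product over the variables with two factors $\omega$, one factor
$\sigma$, and all other factors symmetric. It is symmetric, and it annihilates $\one$
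because $\sigma$ does. Its quadratic form vanishes on all product functions, including the
$e_{A,i}$, because $\omega$ is antisymmetric. Hence it is hidden. This property of
$\omega\otimes\omega$ is familiar from quantum theory over the real numbers (Wootters, 1990).

\begin{theorem}\label{Th3}
For a hierarchical model the following statements are equivalent:
\begin{enumerate}
\item[(i)] the model is decomposable;
\item[(ii)] the cell and marginal design effects determine $\tau$ for every $\theta$;
\item[(iii)] they determine $\tau$ for $\theta$ in a set of positive Lebesgue measure.
\end{enumerate}
\end{theorem}

\begin{proof}
Formula (\ref{RS}) shows that (i) implies (ii), and (ii) and (iii) were seen to be
equivalent in Section \ref{sec2}. Suppose that there is an incomplete prime component $U$.
By (P), $\Gamma_U$ has two different generators $F$ and $G$ that intersect. Let $\Delta$ be
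the Kronecker product with $\omega$ at one variable of $F\setminus G$ and at one of
$G\setminus F$, with $\sigma$ at one variable of $F\cap G$, and with $\delta_1\delta_1^T$
elsewhere. This matrix is hidden, but for $x=(1,\dots,1)$,
\[
e_{F,x_F}^T\Delta e_{G,x_G}
=(\delta_1^T\omega\one)(\one^T\omega\delta_1)(\delta_1^T\sigma\delta_1)=-1.
\]
By Theorem \ref{Th1}(ii), the report is not adequate.
\end{proof}

\begin{corollary}
Fix $0<\rho^2<1$, and consider null distributions in which all cell and marginal
intracluster correlations equal $\rho^2$. If the model is decomposable, the limit of
$T/\widetilde\vartheta$ always has mean $d$. Otherwise, for almost every $\theta$, its mean
is larger than $d$ for some of these distributions and smaller for others.
\end{corollary}

\begin{proof}
The matrix $\Omega-\rho^2\Sigma_p$ is hidden, so (\ref{tau}) gives
\[
\tau=d\{1+(n^*-1)\rho^2\}-(n^*-1)\tr\{H_p(\Omega-\rho^2\Sigma_p)\}.
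\]
Apply Theorem \ref{Th3}, and Lemma \ref{real} with both signs of $c$.
\end{proof}

One may try to avoid Theorem \ref{Th3} by changing the test-statistic. A smooth nonnegative
discrepancy that vanishes on the model has, after multiplication by $n_+$, a null limit
$Z^TBZ$. Here $B$ can be taken positive semidefinite with $BD_p\cL=\{0\}$. We call $B$
\emph{omnibus at $p$} if its kernel is exactly $D_p\cL$, so that the statistic responds to
every local departure from $H_0$.

\begin{theorem}\label{Th4}
A hierarchical model is graphical if and only if, for every $p$ in the model, there is an
omnibus matrix $B$ such that the cell and marginal design effects determine $\tr(BV)$ at $p$.

For a graphical model one may use the statistic $\sum T_{kl}$. The sum is over non-adjacent
pairs, and $T_{kl}$ is Pearson's statistic for the conditional independence of $X_k$ and $X_l$
given all other variables. Its null limit has mean
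\begin{equation}
\sum\big(t_{\cK}-t_{\cK\setminus\{k\}}-t_{\cK\setminus\{l\}}+t_{\cK\setminus\{k,l\}}\big).
\label{graph}
\end{equation}
\end{theorem}

\begin{proof}
Let $\cL^{kl}$ be the space of the conditional independence model, which is decomposable.
For a graphical model $\cL=\bigcap\cL^{kl}$, as is seen in the basis $(e_a)$. The matrix of
the limit of $T_{kl}$ is positive semidefinite with kernel $D_p\cL^{kl}$. The sum of these
matrices is therefore omnibus, and (\ref{graph}) follows from (\ref{RS}).

If the model is not graphical, there is a set $A\notin\Gamma$ with at least three elements,
all of whose proper subsets are in $\Gamma$. Say $A=\{1,\dots,s\}$. Collapse the table to
$\{0,1\}^s$ by dropping the other variables and merging the nonzero categories. Let $L$ be
the $M\times2^s$ matrix that spreads the mass of each binary cell evenly over its original
cells. Then $L^T$ maps $\one$ to $\one$ and product functions to product functions. So
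\[
\Delta=L(\omega\otimes\omega\otimes\sigma^{\otimes(s-2)})L^T
\]
is hidden.

Choose a positive probability vector $\nu(x)=\nu_{x_1x_2}$ on $\{0,1\}^s$ with
$\nu_{00}\nu_{11}\neq\nu_{01}\nu_{10}$. Then $p=L\nu$ belongs to the model. For a function
$h$ on the binary table, $LD_\nu h=D_p\widetilde h$, where $\widetilde h$ is $h$ composed
with the collapsing map. Also, $\widetilde h\in\cL$ if and only if $\chi^Th=0$, where
$\chi(x)=(-1)^{x_1+\dots+x_s}$. Thus any $B$ that is omnibus at $p$ satisfies $L^TBL=c\,gg^T$,
with $c>0$ and $g=D_\nu^{-1}\chi$. It follows that $\tr(B\Delta)$ is a positive multiple of
$(\nu_{00}\nu_{11})^{-1}-(\nu_{01}\nu_{10})^{-1}$, which is not zero. By Lemma \ref{real},
$\tr(BV)$ is not determined.
\end{proof}

Like (\ref{RS}), formula (\ref{graph}) gives the mean of the limit and not its whole
distribution. The last result shows how large the error can be when not even the mean is
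determined.

\begin{theorem}\label{Th5}
Let $K=2k+1$ with $k$ odd, and consider the model of no $K$-factor interaction for binary
variables. There are $\rho^2>0$ and a mixture of multinomial distributions satisfying $H_0$,
with $\max p/\min p=3$ and with all cell and marginal intracluster correlations equal to
$\rho^2$, such that
\[
\frac{T}{\widetilde\vartheta}\longrightarrow
\frac{1+(n^*-1)\rho^2\Lambda}{1+(n^*-1)\rho^2}\,\chi_1^2\quad\text{in distribution},
\qquad\Lambda\geq1+\frac1{108}\Big(\frac43\Big)^k.
\]
The mixing distribution does not depend on the cluster sizes. Hence, at any nominal level, the
asymptotic size is arbitrarily close to one when $k$, and then $n^*$, are large enough.
\end{theorem}

\begin{proof}
Let $f=(1,1,1,-1)^T$, $P=ff^T/4$ and $Q=P+\omega\otimes\omega/4$. The symmetric orthogonal
matrix $\omega\otimes\omega$ sends $f$ to $-f$. So $Qf=3f/4$, and the other eigenvalues of $Q$
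are $\pm1/4$. The quadratic forms of $P$ and $Q$ agree on product functions. Therefore
\[
\Delta=(P^{\otimes k}-Q^{\otimes k})\otimes\sigma/2
\]
is hidden, and its eigenvalues are at least $-(3/4)^k$.

Put $\psi=f^{\otimes k}\otimes(1,-1)^T$ and $\chi(x)=(-1)^{x_1+\dots+x_K}$, and let $p$ be
proportional to $2+\chi\psi$. This function does not depend on $x_K$, so $H_0$ holds. All
entries of $p$ are at least $1/(3M)$, and hence
\[
h^T\Sigma_ph\geq\frac1{3M}\min_t\|h-t\one\|^2.
\]
Thus $R=\Sigma_p+(4/3)^k\Delta/(3M)$ is positive semidefinite, and $R\one=0$. Let $\xi$ be a
vector of independent fair signs. For small $\rho>0$, $p+\rho R^{1/2}\xi$ is a random
probability vector. The corresponding mixture has $\Omega=\rho^2R$, and all its cell and
marginal correlations equal $\rho^2$.

The orthogonal complement of $\cL$ in $L^2(p)$ is spanned by $\chi/p$, which is proportional
to $g=2\chi-\psi$. Hence $D_p^{-1}-H_p=gg^T/(g^T\Sigma_pg)$, and the stated limit holds with
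$\Lambda=g^TRg/(g^T\Sigma_pg)$. We have $g^T\Sigma_pg\leq9$. Moreover, $\chi^T\Delta\chi=0$,
$\Delta\psi=\{1-(3/4)^k\}\psi$ and $\chi^T\psi=M(-1/2)^k$. For odd $k$ these give
\[
g^T\Delta g=M\{1-(3/4)^k\}\{1-4(-1/2)^k\}\geq M/4,
\]
and the bound on $\Lambda$ follows.
\end{proof}

\section{Numerical example}\label{sec5}

The effect is already visible when testing for no three-factor interaction in a
$2\times2\times2$ table. Let $p(x)=\nu_{x_1x_2}/2$, with $\nu_{00}=\nu_{11}=0.1$ and
$\nu_{01}=\nu_{10}=0.4$. Take $\rho^2=0.05$ and $-1\leq\gamma\leq1$.

With probability $\rho^2$, all members of a cluster share one value of $(X_1,X_2)$, drawn from
$\nu$, and their values of $X_3$ are independent and uniform. Otherwise they are drawn
independently from
\[
\pi(x)=p(x)\Big\{1+(-1)^{x_3}\,\xi_{x_1x_2}
\sqrt{\frac{\rho^2}{(1-\rho^2)\nu_{x_1x_2}}}\Big\}.
\]
Here $(\xi_{00},\xi_{11})$ and $(\xi_{01},\xi_{10})$ are independent pairs of fair signs, drawn
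once per cluster, with correlations $\gamma$ and $-\gamma/4$. Direct calculation gives
\[
\Omega=\rho^2\Big(\Sigma_p+\frac{\gamma}{40}\,\omega\otimes\omega\otimes\sigma\Big).
\]
Every cell and marginal correlation is thus $0.05$, whatever the value of $\gamma$.

The residual direction is $g=(4,-1,-1,4)^T\otimes(1,-1)^T$, with $g^T\Sigma_pg=4$ and
$g^T(\omega\otimes\omega\otimes\sigma)g=120$. The limit of $T/\widetilde\vartheta$ therefore
has the form given in Theorem \ref{Th5}, with $\Lambda=1+3\gamma/4$. Table \ref{t1} shows the
resulting asymptotic sizes. The three populations in each row have identical cell and marginal
design effects.

\begin{table}[htbp]\centering
\begin{tabular}{ccccc}\hline
Cluster size & Common design effect & $\gamma=-1$ & $\gamma=0$ & $\gamma=1$\\\hline
$21$ & $2$ & $0.013$ & $0.050$ & $0.095$\\
$81$ & $5$ & $0.002$ & $0.050$ & $0.121$\\\hline
\end{tabular}
\caption{Asymptotic sizes of the test based on $T/\widetilde\vartheta$ at nominal level $0.05$,
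computed from the limiting distribution.}\label{t1}
\end{table}

\begin{thebibliography}{99}
\bibitem{AMP} Alonso-Revenga, J. M., Mart\'in, N. and Pardo, L. (2016). Semiparametric
clustered overdispersed multinomial goodness-of-fit of log-linear models. arXiv:1609.07330.
\bibitem{Al} Altham, P. M. E. (1976). Discrete variable analysis for individuals grouped into
families. \emph{Biometrika}, 63, 263--269.
\bibitem{Be} Bedrick, E. J. (1983). Adjusted chi-squared tests for cross-classified tables of
survey data. \emph{Biometrika}, 70, 591--595.
\bibitem{Br} Brier, S. S. (1980). Analysis of contingency tables under cluster sampling.
\emph{Biometrika}, 67, 591--596.
\bibitem{Co} Cohen, J. E. (1976). The distribution of the chi-squared statistic under clustered
sampling from contingency tables. \emph{J. Amer. Statist. Assoc.}, 71, 665--670.
\bibitem{Gr} Gross, W. F. (1984). A note on chi-squared tests with survey data.
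\emph{J. Roy. Statist. Soc. B}, 46, 270--272.
\bibitem{HSE} Holt, D., Scott, A. J. and Ewings, P. D. (1980). Chi-squared tests with survey
data. \emph{J. Roy. Statist. Soc. A}, 143, 303--320.
\bibitem{La} Lauritzen, S. L. (1996). \emph{Graphical Models}. Oxford University Press.
\bibitem{Le} Leimer, H.-G. (1993). Optimal decomposition by clique separators.
\emph{Discrete Math.}, 113, 99--123.
\bibitem{LW} Loh, P.-L. and Wainwright, M. J. (2013). Structure estimation for discrete
graphical models: generalized covariance matrices and their inverses. \emph{Ann. Statist.},
41, 3022--3049.
\bibitem{MJW} Malioutov, D. M., Johnson, J. K. and Willsky, A. S. (2006). Walk-sums and belief
propagation in Gaussian graphical models. \emph{J. Mach. Learn. Res.}, 7, 2031--2064.
\bibitem{RS1} Rao, J. N. K. and Scott, A. J. (1981). The analysis of categorical data from
complex sample surveys: chi-squared tests for goodness of fit and independence in two-way
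tables. \emph{J. Amer. Statist. Assoc.}, 76, 221--230.
\bibitem{RS2} Rao, J. N. K. and Scott, A. J. (1984). On chi-squared tests for multiway
contingency tables with cell proportions estimated from survey data. \emph{Ann. Statist.},
12, 46--60.
\bibitem{RS3} Rao, J. N. K. and Scott, A. J. (1987). On simple adjustments to chi-square tests
with sample survey data. \emph{Ann. Statist.}, 15, 385--397.
\bibitem{Wo} Wootters, W. K. (1990). Local accessibility of quantum states. In W. H. Zurek
(ed.), \emph{Complexity, Entropy and the Physics of Information}. Addison-Wesley.
\end{thebibliography}

\end{document}
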